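# Debiasing Reward Models with Finite-Sample Guarantees: Prediction Error Controls Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model that predicts its labelers well also reproduces their biases. One remedy is to train it only on the latent variables that all labelers use. Existing guarantees for recovering these variables require an exact fit, which finite data never provide. We prove that the recovery is stable. For finitely many labelers with generic nonlinear rewards and sufficiently diverse supports, the spurious content of the learned shared variables is at most a constant times the prediction error, in every $L^p$ norm. The learned encoder is arbitrary, and the learned reward heads need only be sparse and bi-Lipschitz. With $n$ latent variables, the support condition typically holds for $n+1$ labelers, while the conclusion fails for $n$. It follows that maximum likelihood on noisy comparisons recovers the bias-free variables as fast as it predicts the rewards. We show that this rate is minimax optimal for Hölder encoders, and that it bounds the reward a policy can gain by changing spurious features.

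## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to human comparisons and optimizes a policy against it (Christiano et al., 2017). Labelers respond to length and flattery as well as to quality (Singhal et al., 2024; Sharma et al., 2024), and the policy learns to exploit this. Better prediction does not help, because the bias is in the labels.

Ng et al. (2025) proposed to recover the *bias-free* latent variables first and to train the reward on them alone. When the spurious features are unknown, they take the bias-free variables to be those used by every labeler. Following Lachapelle et al. (2023), they prove that a sparse model identifies these variables. Their theorem needs linear rewards, a variability condition that calls for infinitely many labelers, and a model with zero error.

A trained model always has some error, and identifiability says nothing about such a model. Small errors in prediction can coexist with large errors in representation (Nielsen et al., 2025). The question that matters for alignment is therefore quantitative: *how much spurious information remains after training on finitely many comparisons from finitely many labelers?* We answer it as follows.

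- The error in the bias-free variables is at most a constant times the prediction error, whatever the learned encoder (Theorem 1).
- For random supports this holds with $n+1$ labelers. With $n$ labelers it fails (Proposition 1).
- Maximum likelihood on Bradley–Terry comparisons satisfies an oracle inequality for the bias, also under misspecification (Theorem 2).
- For $\beta$-Hölder encoders on $d$-dimensional inputs, the minimax rate from $N$ comparisons per labeler is $N^{-\beta/(2\beta+d)}$, the rate of ordinary regression (Theorem 3).
- The same bounds limit reward hacking through spurious features (Corollary 1).

## 2 Preliminaries

**Reinforcement Learning from Human Feedback.** Let $T\sim\mu$ be a prompt–response pair. In the model of Bradley and Terry (1952), a labeler with score $R$ prefers $T$ to $T'$ with probability $1/(1+e^{R(T')-R(T)})$. Comparisons determine $R$ up to an additive constant.

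**Causal Representation Learning.** Nonlinear latent variables cannot be recovered without further structure (Hyvärinen and Pajunen, 1999). A block of them is *subspace identifiable* if every exact fit recovers it up to an invertible map. We ask for this conclusion with an error bound. Appendix A discusses earlier work.

**Notation.** We write $z_A$ for the coordinates of $z$ in $A$. A map is *$L$-bi-Lipschitz* if it changes Euclidean distances by a factor in $[1/L,L]$. A *box* is a product of intervals. We set $\mathcal Z=[0,1]^n$ and $\mathcal Z_\tau=[\tau,1-\tau]^n$.

## 3 Identifiability Theory

### 3.1 Stable Recovery of the Bias-Free Latent Variables

**Formulation.** There are $K$ labelers, with rewards
$$
Z=h(T)\in\mathcal Z,\qquad R_k=r_k(Z_{A_k}),\quad k\in[K].\tag{1}
$$
The encoder $h$ is measurable, and the *heads* $r=(r_1,\dots,r_K)$ are $C^1$. We call $A_k\subseteq[n]$ the *support* of labeler $k$. The bias-free variables are indexed by $C=\bigcap_kA_k\ne\emptyset$, and the spurious ones by $S=[n]\setminus C$.

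A learned model consists of a representation $\hat Z=\hat h(T)$, supports $\hat A_k$, and heads $\hat r_k$ that depend only on the coordinates in $\hat A_k$. It is *$L$-admissible* if:

- $\hat h$ is measurable, with values in a closed and possibly unbounded box $\hat{\mathcal Z}\subseteq\mathbb R^n$;
- $|\hat A_k|\le|A_k|$ for all $k$;
- $\hat r:\hat{\mathcal Z}\to\mathbb R^K$ is $L$-bi-Lipschitz.

The second condition is the sparsity constraint of Lachapelle et al. (2023) and Ng et al. (2025). The model is *full* if, in addition, $\hat Z$ has a density of at least $1/L$ on $\hat{\mathcal Z}$. Its estimate of $Z_C$ is $\hat Z_{\hat C}$, where $\hat C=\bigcap_k\hat A_k$.

We say that a statement holds for *generic* heads if there is a degree $d_0=d_0(n,K)$ with the following property. For all $C^2$ heads $r^0$, the statement holds for $(r^0_k+P_k)_k$ for Lebesgue-almost every tuple of polynomials $P_k(z_{A_k})$ of degree at most $d_0$. Thus an arbitrarily small random perturbation suffices.

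**Theory.** Write $\|Y\|_p$ for the $L^p(\mu)$ norm, and $\|Y\|_{p,\tau}=\|Y\,\mathbf 1\{Z\in\mathcal Z_\tau\}\|_p$.

**Theorem 1 (Stable Subspace Identifiability of $Z_C$).** *Let $r^*$ be generic heads with supports $A_k$. Let $L\ge1$ and $\tau\in(0,1/4)$, and assume:*

- *A1 (Labeler diversity): No support is a proper subset of another. For each $m$, the $n$ variables can be assigned to $n$ distinct labelers whose supports differ from $A_m$, each variable to a labeler that uses it.*
- *A2 (Non-degenerate heads): $r^*$ is bi-Lipschitz on $\mathcal Z$.*
- *A3 (Coverage): $Z$ has a density between $1/L$ and $L$ on $\mathcal Z$.*

*There are $\kappa,\eta>0$, depending only on $r^*$, the supports, $L$ and $\tau$, such that the following holds. Take any process (1) with $\|r-r^*\|_{C^1}\le\eta$, any $L$-admissible model and any $p\in[1,\infty]$. Put $\varepsilon=\|\hat r(\hat Z)-r(Z)\|_p$.*

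*(a) There is a $\kappa$-Lipschitz map $f$ with*
$$\|\hat Z_{\hat C}-f(Z_C)\|_{p,\tau}\le\kappa\varepsilon .$$

*(b) If the model is full, there is also a $\kappa$-Lipschitz map $g$ with*
$$\|Z_C-g(\hat Z_{\hat C})\|_{p,\tau}\le\kappa\varepsilon .$$

Part (a) says that spurious information is removed. Part (b) says that bias-free information is kept. At $\varepsilon=0$ they give subspace identifiability on $\mathcal Z_\tau$.

Appendix B contains the proof. Identifiability arguments usually differentiate the learned model, but a bound on its values gives no control of its derivatives. We use finite grids instead. On a grid in the learned coordinates, sparsity forces many rewards to coincide. Generic heads allow only as many coincidences as there are free coordinates, and this determines the structure of an exact fit. A second count shows that grids are also rigid to first order. Averaging over grids then yields an inequality between function values.

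Assumption A1 allows dense and repeated supports. It holds, for example, with one quality variable, four spurious variables and six labelers, each of whom uses quality and a different pair of spurious variables. Assumption A2 requires that the labelers jointly notice every change in $Z$. It is an open condition, and under A1 some heads satisfy it. Assumption A3 allows $Z_C$ and $Z_S$ to be dependent.

Some lower bound on the learned heads is necessary. If they were periodic in a shared coordinate, the encoder could store spurious bits there at no cost in prediction. They need not be differentiable, so piecewise linear heads are covered.

### 3.2 The Number of Labelers

Assumption A1 implies $K\ge n+1$. This many labelers typically suffice, and one fewer does not.

**Proposition 1 (Number of Labelers).**

*(a) Let each labeler use all $n_C\ge1$ bias-free variables, and each of $n_S$ further variables independently with a fixed probability $\theta\in(0,1)$. Suppose $K\ge n+1$ and $\log K=o(n_S)$. With probability tending to one as $n_S\to\infty$, A1 holds and $\bigcap_kA_k$ is exactly the bias-free set.*

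*(b) Suppose $K=n$, $r$ is bi-Lipschitz, A3 holds, and every labeler uses a spurious variable. For large enough $L$, some $L$-admissible model has $\varepsilon=0$ although $\hat Z_{\hat C}$ is not a function of $Z_C$ on $\{Z\in\mathcal Z_\tau\}$.*

The proof is in Appendix C.

## 4 Reward Modeling

We keep the two stages of Ng et al. (2025) and give a guarantee for each. Throughout this section the hypotheses of Theorem 1 hold. For a representation $Y$ of $T$, define
$$
\operatorname{Bias}(Y)=\inf_f\|Y-f(Z_C)\|_{2,\tau},\qquad
\operatorname{Loss}(Y)=\inf_g\|Z_C-g(Y)\|_{2,\tau},
$$
where $f$ and $g$ range over $\kappa$-Lipschitz maps. The proofs are in Appendix D.

**Stage 1: Estimating Bias-Free Latent Variables.** We draw $N$ independent pairs from $\mu\otimes\mu$, and every labeler compares each pair independently under the Bradley–Terry model. The labelers' actual scores $\bar R(T)\in[-L,L]^K$ need only satisfy $\|\bar R-r(Z)\|_2\le\zeta$. In particular, a labeler may depend weakly on variables outside its support.

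**Theorem 2 (Finite-Sample Guarantee).** *Let $\mathcal F$ be a finite class of $L$-admissible models with rewards in $[-L,L]^K$. Let $\alpha$ be the smallest $L^2$ distance from their rewards to $\bar R$. With probability at least $1-\delta$, the maximum likelihood model in $\mathcal F$ satisfies*
$$
\operatorname{Bias}(\hat Z_{\hat C})\le\kappa'\left(\zeta+\alpha+\sqrt{\frac{\log(2|\mathcal F|/\delta)}{N}}\right),
$$
*where $\kappa'$ depends only on $\kappa$, $K$ and $L$. If the models are full, $\operatorname{Loss}(\hat Z_{\hat C})$ obeys the same bound.*

For networks described by $W$ bits, the statistical term is of order $\sqrt{W/N}$. Infinite classes are handled by passing to a net, and the resulting rate is optimal for Hölder classes.

**Theorem 3 (Minimax Rate).** *Let $T$ be uniform on $[0,1]^d$ with $d\ge n$. Let $\beta\ge1$, $\zeta=0$ and $r^*\in C^\beta$, and let $L$ be sufficiently large. Let $\mathcal P$ consist of the processes (1) that satisfy A3, have $L$-bi-Lipschitz heads with $\|r-r^*\|_{C^1}\le\eta$, and have $\|h\|_{C^\beta},\|r\|_{C^\beta}\le L$. Then*
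$$
\inf_{Y}\ \sup_{\mathcal P}\ \mathbb E\big[\operatorname{Bias}(Y)+\operatorname{Loss}(Y)\big]\asymp N^{-\beta/(2\beta+d)},
$$
*where the infimum is over all representations estimated from the data. An estimator that knows only $n$, $\beta$, $L$ and the sizes $|A_k|$ attains the rate. The lower bound holds even when the heads and supports are known.*

**Stage 2: Learning the Reward Model.** We now train a head $q$ on $\hat Z_{\hat C}$. The next bound holds however $q$ is trained, even on biased labels.

**Corollary 1 (Bound on Reward Hacking).** *Let $q$ be $\Lambda$-Lipschitz. Let $\pi_1,\pi_2$ be distributions of $T$ concentrated on $\{Z\in\mathcal Z_\tau\}$, with $\|d\pi_i/d\mu\|_2\le\Gamma$. If they induce the same law of $Z_C$, then*
$$
\big|\mathbb E_{\pi_1}q(\hat Z_{\hat C})-\mathbb E_{\pi_2}q(\hat Z_{\hat C})\big|\le2\Lambda\Gamma\operatorname{Bias}(\hat Z_{\hat C}).
$$

The policies may be chosen after seeing the reward model. Within the region covered by the data, the gain from changing only spurious features therefore vanishes at the rate of Stage 1.

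## 5 Conclusion

For a generic and diverse panel of labelers, a sparse and well-conditioned model that predicts well has nearly bias-free shared variables. This turns identifiability into a learning guarantee with an optimal rate, and $n+1$ labelers are enough.

The result has limits. The constant $\kappa$ comes from a compactness argument, and we do not bound its growth with $n$. The guarantee excludes a boundary strip of width $\tau$. As in Ng et al. (2025), $n$ and the support sizes are known. Exactly linear heads may fail to be generic, so Theorem 1 does not contain their linear theorem. Finally, we do not give an efficient algorithm for maximizing the likelihood.

## References

- L. Asimow and B. Roth. The rigidity of graphs. *Trans. AMS*, 1978.
- R. Bradley and M. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.
- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
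- L. Chen et al. ODIN: Disentangled reward mitigates hacking in RLHF. *ICML*, 2024.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- *Disentanglement from nonlinear task sparsity.* arXiv:2612.17731, 2026.
- G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory A*, 2000.
- A. Ferrara, A. Rumi and F. Bonchi. BA-DPO: Bias-adjusted direct preference optimization for language model alignment. arXiv:2609.35044, 2026.
- E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 1993.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- L. Kong et al. Partial identifiability for domain adaptation. *ICML*, 2022.
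- S. Lachapelle et al. Synergies between disentanglement and sparsity. *ICML*, 2023.
- I. Lee, T. Jin and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- G. Moran and A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.
- I. Ng, P. Blöbaum, S. Bhandari, K. Zhang and S. Kasiviswanathan. Debiasing reward models by representation learning with guarantees. arXiv:2510.23751, 2025.
- B. Nielsen, E. Marconato, A. Dittadi and L. Gresele. When does closeness in distribution imply representational similarity? *NeurIPS*, 2025.
- T. Sauer, J. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
- M. Sharma et al. Towards understanding sycophancy in language models. *ICLR*, 2024.
- P. Singhal et al. A long way to go: Investigating length correlations in RLHF. *COLM*, 2024.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
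- Y. Zheng, I. Ng and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.
- Y. Zheng et al. Diverse dictionary learning. arXiv:2604.17568, 2026a.
- Y. Zheng et al. From generalist to specialist representation. arXiv:2605.12733, 2026b.

# Appendices

## A Extended Discussion of Related Works

### A.1 Mitigating Bias in Reward Models

Most methods target a named attribute, such as length (Singhal et al., 2024; Chen et al., 2024). Ferrara et al. (2026) identify annotator biases toward a given attribute up to a common offset. The surrogate-based theorem of Ng et al. (2025), which builds on Kong et al. (2022), also needs an observed attribute. Our setting is their second one, where none is observed.

### A.2 Latent Variable Identification and Its Stability

Nonlinear results based on sparsity use Jacobian supports (Zheng et al., 2022, 2026a, 2026b), anchor features (Moran and Krishnan, 2026), or a distribution of sparse tasks (arXiv:2612.17731). Zheng et al. (2026a) come closest to our target, since they treat intersections of supports. These identifiability theorems concern exact fits. Quantitative results exist in other settings, including nearly isometric mixing (Buchholz and Schölkopf, 2024) and linear mixing with interventions (Lee et al., 2026). We know of no earlier linear stability bound or minimax rate for shared variables under nonlinear encoders and heads.

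Our proof borrows several ideas. Genericity through polynomial perturbations follows Sauer et al. (1991). Property (G1) below is a predimension inequality in the style of Hrushovski (1993). Deducing structure from few values on a grid is the theme of Elekes and Rónyai (2000). The passage from infinitesimal to local rigidity is as in Asimow and Roth (1978), and Lemma 5 is an analogue of Korn's inequality.

## B Proof of Identifiability Theory

### B.1 Technical Lemmas

Assume A1, and put $M=2K$ and $S_k=A_k\setminus C$. Then $M>2n$. An *$A$-slice* of a set is a subset obtained by fixing the coordinates in $A$.

Let $G=\{0,\dots,M\}^S$ be a set of labels. A *grid through $z\in\mathcal Z$* is given by numbers $\xi_{j,i}\in(1/3,2/3)$ for $j\in S$ and $1\le i\le M$. With $\xi_{j,0}=z_j$, its points are
$$z^x=\big(z_C,(\xi_{j,x_j})_{j\in S}\big),\qquad x\in G.$$

Consider row vectors $\gamma_k(s)$ supported on $A_k$, one for each $s\in\{0,\dots,M\}^{S_k}$. A *motion* is a map $V:G\to\mathbb R^n$ such that, for every $k$,
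$$\psi_k(x):=\gamma_k(x_{S_k})V(x)$$
depends only on $x_{S_k}$. Put $I_j=\bigcap_{k:\,j\in A_k}S_k$, which is empty for $j\in C$. A map $V$ is *trivial* if each $V_j$ depends only on $x_{I_j}$. Trivial maps are motions.

The family $\gamma$ is *rigid* if every motion is trivial. A grid is rigid for $r$ if the family $\gamma_k(x_{S_k})=\nabla r_k(z^x)$ is rigid.

**Lemma 1 (Infinitesimal rigidity).** *Fix rows $\gamma_k(0)$ that form a matrix of rank $n$. Then $\gamma$ is rigid for all values of its remaining entries outside a proper algebraic set.*

*Proof.* Non-rigidity is a rank deficiency, so it suffices to prove rigidity over the field $\mathbb F$ of rational functions in the remaining entries. Let $J(x)$ have rows $\gamma_k(x_{S_k})$. It has rank $n$, because it specializes to $J(0)$. The assignment in A1 also gives the following fact.

> $(\ast)$ If the rows of $J(x)$ with $A_k\ne A_m$ all have $x_{S_k}\neq0$, then these rows have rank $n$.

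For $B\subseteq S$, let $G_B$ be the set of labels whose zero coordinates are exactly $B$. Order these strata by nondecreasing $|B|$. Suppose a motion $V$ vanishes on all strata before $G_B$. We will subtract a trivial map that vanishes on those strata and agrees with $V$ on $G_B$. By induction this proves the lemma.

If $B\not\subseteq S_k$, each label in $G_B$ has the same $S_k$-part as a label in the earlier stratum $G_{B\cap S_k}$. Hence
$$\psi_k=0\text{ on }G_B\quad\text{unless }B\subseteq S_k.\tag{2}$$

*Case 1: $S_m\subseteq B$ for some $m$.* If $B\ne S_m$, then A1 shows that no $S_k$ contains $B$. So $J(x)V(x)=0$ on $G_B$. If $B=S_m$, the rows with $A_k\ne A_m$ annihilate $V(x)$ by (2), and $(\ast)$ applies to them. In both cases $V=0$ on $G_B$.

*Case 2: no $S_m$ is contained in $B$.* Now $(\ast)$ applies to every $m$ and every $x\in G_B$. Let $\mathcal K$ be the $\mathbb F$-vector space of maps on $G_B$ that satisfy the motion equations there and (2).

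Fix $m$ and $j\in A_m$. Put $I=S_m\setminus B\neq\emptyset$, and write $x=(s,t)$ with $s\in[M]^I$. By $(\ast)$ there is a row vector $\lambda(x)$ with $\lambda(x)J(x)=0$ and $\lambda_m(x)=1$, whose other nonzero entries have $A_k\neq A_m$.

For any $c:[M]^I\to\mathbb F$, consider the derivation
$$\partial=\sum_s c(s)\,\frac{\partial}{\partial\gamma_m(s)_j},$$
where $s$ is padded with zeros on $B\cap S_m$. For $V\in\mathcal K$, apply $\partial$ to $J(x)V(x)=\psi(x)$ and multiply by $\lambda(x)$. This gives
$$
c(s)V_j(s,t)=\partial\psi_m(s,t)+\sum_{k:\ A_k\ne A_m,\ B\subseteq S_k}\lambda_k(s,t)\,\partial\psi_k(s,t).\tag{3}
$$

Fix $t,t'$, and define
$$
H(s)=\begin{cases}V_j(s,t)-V_j(s,t')&\text{if }B\subseteq S_m,\\ V_j(s,t)&\text{otherwise.}\end{cases}
$$
The term $\partial\psi_m$ does not depend on $t$, and in the second case it is zero. It therefore drops out of the expression for $c(s)H(s)$ given by (3).

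Each $k$ in the sum has $I\not\subseteq S_k$, by A1. So $\partial\psi_k(\cdot,t)$ depends on at most $|I|-1$ coordinates. As $c$ varies, the vector $(c(s)H(s))_s$ thus stays in a fixed space of dimension at most
$$2(K-1)M^{|I|-1}<M^{|I|}.$$
Since $c$ is arbitrary, $H(s)=0$ for some $s$.

A vector space over an infinite field is not a finite union of proper subspaces. Hence a single $s$ works for all $V\in\mathcal K$. Now permute the labels $1,\dots,M$ in each coordinate of $I$, and rename the indeterminates accordingly. This preserves $\mathcal K$, fixes $t$ and $t'$, and is transitive on $s$. So $H\equiv0$.

We have shown that on $G_B$, each $V_j$ depends only on $x_{I_j}$, and vanishes unless $B\subseteq I_j$. When $B\subseteq I_j$, extend this function of $x_{I_j}$ by zero wherever the zero set of $x_{I_j}$ differs from $B$. For the other $j$, take the zero function. The result is the required trivial map. ∎

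**Lemma 2 (Avoidance).** *Let $F(\theta,t)=F_0(t)+F_1(t)\theta\in\mathbb R^e$ for $\theta\in\mathbb R^m$ and $t\in U\subseteq\mathbb R^\ell$. Suppose $F_0,F_1$ are Lipschitz and each $F_1(t)$ is surjective. Let $\Sigma\subseteq\mathbb R^e$ be semialgebraic of codimension greater than $\ell$. Then for almost every $\theta$, $F(\theta,t)\notin\Sigma$ for all $t\in U$.*

*Proof.* Cover $U$ by countably many sets on which a fixed $e\times e$ block of $F_1$ has bounded inverse. On each, solve for those $e$ coordinates of $\theta$. The bad values of $\theta$ then lie in a locally Lipschitz image of a subset of $U\times\Sigma\times\mathbb R^{m-e}$, which has dimension less than $m$. ∎

For a finite set $X\subset\mathcal Z$, let $X_A$ be its projection to the coordinates in $A$.

**Lemma 3 (Generic heads).** *Generic heads $r$ have the following properties.*

- *(G1) Every $X\subset\mathcal Z$ with $|X|\le2M^n$ satisfies*
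$$\sum_k\big(|X_{A_k}|-|r_k(X)|\big)\le\sum_j|X_{\{j\}}|.$$
- *(G2) For $j\in A_k$, the derivative $\partial_jr_k$ is nonzero on a dense set.*
- *(G3) There is a rigid grid through every $z$ at which the Jacobian of $r$ has rank $n$.*

*Proof.* Let $\theta$ list the coefficients of the perturbation. Polynomials of degree $2q$ interpolate arbitrary values and gradients at $q$ distinct points. The number of points below is bounded in terms of $n$ and $K$, so a large $d_0$ gives the surjectivity needed in Lemma 2.

For (G1), fix which points of $X$ share which coordinates and which reward values. There are finitely many such patterns. Let $t$ list the $\sum_j|X_{\{j\}}|$ distinct coordinate values, and let $F$ list the values of each $r_k$ on $X_{A_k}$. The prescribed coincidences form a subspace whose codimension is the left side of (G1). Lemma 2 excludes every pattern that violates the inequality.

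For (G2), almost every $\theta$ makes $\partial_jr_k$ nonzero at all rational points.

For (G3), fix $2n+1$ disjoint $M$-element subsets of $(1/3,2/3)$. Each defines a grid through $z$, by using it in every coordinate of $S$. For any $z$, at least $n+1$ of the subsets contain no coordinate of $z$. Fix such a choice of $n+1$ subsets, and let $z$ range over the points for which it is valid.

The gradients $\gamma_k(0)$ are common to these grids. All other gradients of $r_k$ are taken at distinct points. By Lemma 1, the gradient data for which $J(0)$ has rank $n$ and all $n+1$ grids are non-rigid form a semialgebraic set of codimension at least $n+1$. Apply Lemma 2 with $t=z$. ∎

**Lemma 4 (Exact rigidity).** *Let $r$ satisfy (G1) and (G2), and let $|\hat A_k|\le|A_k|$. Let $w:U\to\mathcal Z$ be continuous and injective on an open box $U\subseteq\mathbb R^n$. Suppose each $r_k(w(y))$ depends only on $y_{\hat A_k}$. Then $|\hat A_k|=|A_k|$, and $w_{A_k}$ depends only on $y_{\hat A_k}$.*

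*Proof.* Let $K_m$ be the number of labelers with support $A_m$. The assignment in A1 gives $\sum_j|X_{\{j\}}|\le\sum_{k:A_k\ne A_m}|X_{A_k}|$. So (G1) implies
$$K_m|X_{A_m}|\le\sum_k|r_k(X)|.\tag{4}$$

*Step 1: counting values.* On an open sub-box, let $D_j$ be the set of coordinates on which $w_j$ depends, and put $D(A)=\bigcup_{j\in A}D_j$. Call the sub-box *minimal* if no $D_j$ shrinks on a smaller open sub-box. Every open sub-box contains a minimal one, so the minimal sub-boxes have dense union.

Work in a minimal sub-box, fix $m$, and put $B=D(A_m)$. Consider product sets with $M$ values in each coordinate of $B$ and one value in each other coordinate. We claim that for an open dense set of these values, $w_{A_m}$ separates all $M^{|B|}$ points.

Otherwise two points, whose labels differ in some $i\in B$, would have equal $w_{A_m}$ on an open set of values. The $i$th coordinate of the first point can be moved without moving the second. So $w_{A_m}$ would not depend on $y_i$ on a smaller sub-box, contradicting minimality.

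Apply (4) to the image of such a product set:
$$K_mM^{|B|}\le\sum_kM^{|B\cap\hat A_k|}.$$
Since $M>K$, at least $K_m$ of the sets $\hat A_k$ contain $D(A_m)$.

*Step 2: matching supports.* For any $A$, the map $w$ injects $D(A)$-slices into $A$-slices. Invariance of domain gives $|D(A)|\ge|A|$. By Hall's theorem there is a permutation $\sigma$ with $\sigma(j)\in D_j$ for all $j$. Thus $\sigma(A)\subseteq D(A)$.

We show that the families $(\hat A_k)$ and $(\sigma(A_k))$ agree as multisets, by downward induction on size. Suppose their members of size greater than $t$ agree, and let $|A_m|=t$. By A1, none of those members contains $\sigma(A_m)$. So the sets found in Step 1 all equal $\sigma(A_m)$, and $D(A_m)=\sigma(A_m)$. The constraints $|\hat A_k|\le|A_k|$ leave no room for further sets of size $t$. This completes the induction.

Now let $\hat A_k=\sigma(A_m)$. By invariance of domain, $w$ maps each $\hat A_k$-slice onto a relatively open part of an $A_m$-slice, and $r_k$ is constant there. Hence $\partial_jr_k=0$ on an open set for every $j\notin A_m$. Property (G2) gives $A_k\subseteq A_m$, so $A_k=A_m$. Therefore $\hat A_k=\sigma(A_k)=D(A_k)$ on every minimal sub-box.

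*Step 3: passing to all of $U$.* Suppose $y,y'\in U$ agree on $\hat A_k$, but $w_{A_k}(y)\ne w_{A_k}(y')$. After a small perturbation, both lie in minimal sub-boxes. Put $s=|A_k|$.

Choose $M$ values near $y_i$ for each $i\in\hat A_k$. Complete the resulting $M^s$ tuples once with the other coordinates of $y$, and once with those of $y'$. Let $X$ be the image of all these points under $w$. By Step 1 and continuity, the values can be chosen so that $|X_{A_k}|=2M^s$. On the other hand, $|r_k(X)|\le M^s$.

By A1, each $j$ lies in some $A_l$ that does not contain $A_k$. By Step 2, $\hat A_l$ does not contain $\hat A_k$, and $w_j$ depends only on $y_{\hat A_l}$ in each of the two sub-boxes. Hence $|X_{\{j\}}|\le2M^{s-1}$. All terms on the left of (G1) are nonnegative, so $M^s\le2nM^{s-1}$. This contradicts $M>2n$. ∎

Let $Q=\mathcal Z_{\tau/2}$. For a function on $Q$, let $E_B$ denote averaging over the coordinates outside $B$. This operator is a contraction on every $L^p(Q)$. Below, $\lesssim$ hides constants that do not depend on $p$.

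**Lemma 5 (Stability near the identity).** *Let $r^*$ satisfy A2 and (G3). There is $\eta_0>0$ with the following property. Let $r$ and $\tilde r$ have supports $A_k$, with $\|r-r^*\|_{C^1}\le\eta_0$ and $\tilde r$ continuous. Let $w:Q\to\mathcal Z$ be continuous with $\sup|w(z)-z|\le\eta_0$. Then, uniformly in $r$, $\tilde r$ and $w$,*
$$\|w_C-E_Cw_C\|_{L^p(Q)}\lesssim\|r\circ w-\tilde r\|_{L^p(Q)}.$$

*Proof.* Put $a=|r\circ w-\tilde r|$. For $W:G\to\mathcal Z$, let $\Phi_r(W)$ list the differences $r_k(W(x))-r_k(W(x'))$ over all $k$ and all $x,x'$ with $x_{S_k}=x'_{S_k}$.

Let $\Pi$ be the orthogonal projection onto trivial maps. It averages each coordinate, so $\Pi W$ takes values in $\mathcal Z$. Moreover $\Phi_r(\Pi W)=0$.

Fix $z^0\in Q$. By A2 and (G3), there is a rigid grid through $z^0$. Viewed as a map $W^0$ on $G$, this grid is trivial. The kernel of $D\Phi_{r^*}(W^0)$ is the space of motions, so this derivative is injective on $\ker\Pi$. Integrating $D\Phi_r$ along the segment from $\Pi W$ to $W$ gives
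$$|W-\Pi W|\lesssim|\Phi_r(W)|$$
for all $W$ near $W^0$ and all $r$ near $r^*$ in $C^1$.

Apply this to $W(x)=w(z^x)$, where $(z,\xi)$ is close to the data of the chosen grid. The corresponding differences of $\tilde r$ vanish, so $|\Phi_r(W)|\lesssim\sum_xa(z^x)$. Since $(\Pi W)_C$ is constant,
$$|w_C(z)-w_C(z^{(1,\dots,1)})|\lesssim\sum_{x\in G}a(z^x).$$
The point $z^{(1,\dots,1)}$ depends on $z$ only through $z_C$. Averaging $\xi$ over a small fixed box therefore gives a function $v$ with
$$|w_C(z)-v(z_C)|\lesssim\sum_{B\supseteq C}E_Ba(z)$$
on a fixed neighborhood of $z^0$. The right side has $L^p$ norm $\lesssim\|a\|_{L^p(Q)}$.

Finitely many such neighborhoods cover $Q$, and this fixes $\eta_0$. Divide $Q$ into congruent cubes so small that any two adjacent ones lie in a common neighborhood. If two adjacent cubes have the same $C$-projection, compare their functions $v$ with that of the common neighborhood. They differ by $\lesssim\|a\|_{L^p(Q)}$ in $L^p$ of that projection.

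Chaining along adjacent cubes gives a single $v$ with $\|w_C-v(z_C)\|_{L^p(Q)}\lesssim\|a\|_{L^p(Q)}$. Since $E_C$ is a contraction that fixes $v$, the lemma follows. ∎

### B.2 Proof of Theorem 1

We use two standard facts. The first follows from Brouwer's theorem, and the second from the area formula.

- (F1) If a continuous map moves each point of a closed ball of radius $t$ by at most $t$, then its image contains the center.
- (F2) If $F:E\subseteq\mathbb R^m\to\mathbb R^m$ is $\Lambda$-Lipschitz with $\Lambda\geq 1$, then $\|\phi\|_{L^p(F(E))}\le\Lambda^m\|\phi\circ F\|_{L^p(E)}$.

Let $r^*$ satisfy (G1)–(G3). Enlarge $L$ so that all $r$ near $r^*$ in $C^1$ are $L$-bi-Lipschitz.

*Step 1: removing the encoders.* By Kirszbraun's theorem and projection onto boxes, $r$ and $\hat r$ have $L$-Lipschitz left inverses $\rho:\mathbb R^K\to\mathcal Z$ and $\hat\rho:\mathbb R^K\to\hat{\mathcal Z}$. Extend $\hat r$ to $\mathbb R^n$ by first projecting onto $\hat{\mathcal Z}$. This preserves its supports and its Lipschitz constant.

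Put $u=\hat\rho\circ r$ and $b=|\hat r\circ u-r|$. Then
$$|u(Z)-\hat Z|\le L\,|r(Z)-\hat r(\hat Z)|,\qquad\|b\|_{L^p(\mathcal Z)}\lesssim\varepsilon,\tag{5}$$
where the second bound follows from the first and A3. Define $f(c)$ as the average of $u_{\hat C}(c,s)$ over $s\in[\tau,1-\tau]^S$. This map is $L^2$-Lipschitz.

*Step 2: compactness.* Suppose (a) or (b) fails for all $\kappa$ and $\eta$. Take a sequence of counterexamples with $\kappa\to\infty$ and $\eta\to0$, and suppress its index. We will show that the bound holds with a fixed constant along a subsequence.

With the above $f$, the left side of (a) is $\lesssim1+\varepsilon$. With a constant $g$, the left side of (b) is bounded. Hence $\varepsilon\to0$. The functions $b$ are uniformly Lipschitz, so $\sup b\to0$.

Translate the learned coordinates so that $u(0)=0$. Pass to a subsequence on which the sets $\hat A_k$ are fixed and $u\to u_0$ uniformly. Since $\sup b\to0$, the limit $u_0$ is $L^2$-bi-Lipschitz and satisfies
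$$|r^*_k(z)-r^*_k(z')|\le L\,|u_0(z)_{\hat A_k}-u_0(z')_{\hat A_k}|.$$

Lemma 4 therefore applies to $u_0^{-1}$ on every open box inside the open set $u_0(\operatorname{int}\mathcal Z)$. By invariance of domain, $u_0^{-1}$ maps the $\hat A_k$-slices of such a box onto relatively open parts of $A_k$-slices. So $(u_0)_{\hat A_k}$ is locally constant on the $A_k$-slices of $\operatorname{int}\mathcal Z$. These slices are connected, so $(u_0)_{\hat A_k}$ depends only on $z_{A_k}$. Intersecting over $k$ gives
$$u_0(z)_{\hat C}=\varphi(z_C)$$
for some map $\varphi$.

*Step 3: the linear bound.* Put
$$\tilde r=\hat r\circ u_0,\qquad w=\rho\circ\tilde r,\qquad a=|r\circ w-\tilde r|.$$
By Step 2, $\tilde r$ has supports $A_k$. The map $w$ is $L^4$-Lipschitz and converges uniformly to the identity. By (F1), the following hold far enough along the sequence:

1. $u_0(Q)\subseteq u(\mathcal Z)\subseteq\hat{\mathcal Z}$;
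2. $\mathcal Z_\tau\subseteq w(Q)$;
3. $w_S$ maps every $C$-slice of $Q$ onto a set containing $[\tau,1-\tau]^S$.

For item 1, apply (F1) to $u\circ u_0^{-1}$.

Let $\Delta(y)=\operatorname{dist}(\hat r(y),r(\mathcal Z))$. Then $a\le(1+L^2)\,\Delta\circ u_0$ and $\Delta\circ u\le b$. Using item 1, and (F2) for $u_0^{-1}$ and for $u$, we get
$$\|a\|_{L^p(Q)}\lesssim\|\Delta\|_{L^p(u_0(Q))}\le\|\Delta\|_{L^p(u(\mathcal Z))}\lesssim\|b\|_{L^p(\mathcal Z)}\lesssim\varepsilon.$$
By Lemma 5, the function $e=|w_C-E_Cw_C|$ then satisfies $\|e\|_{L^p(Q)}\lesssim\varepsilon$. Item 1 also gives $\hat\rho\circ\tilde r=u_0$ on $Q$, so
$$|u\circ w-u_0|\le La\quad\text{on }Q.\tag{6}$$

*Step 4: part (a).* For $z,z'\in Q$ with $z_C=z'_C$, inequality (6) at $z'$ gives
$$\big|u_{\hat C}\big(w_C(z),w_S(z')\big)-\varphi(z_C)\big|\le L^2\big(e(z)+e(z')\big)+La(z').$$
Integrate over $z'_S$, and use item 3 together with (F2):
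$$|f(w_C(z))-\varphi(z_C)|\lesssim e(z)+E_C(e+a)(z).$$
Combining this with (6) at $z$ yields $\|u_{\hat C}\circ w-f\circ w_C\|_{L^p(Q)}\lesssim\varepsilon$. By item 2 and (F2),
$$\|u_{\hat C}(z)-f(z_C)\|_{L^p(\mathcal Z_\tau)}\lesssim\varepsilon.$$
Now A3 and (5) give (a) with a fixed constant, which is a contradiction.

*Step 5: part (b).* For full models, the boxes $\hat{\mathcal Z}$ have volume at most $L$ and contain $u_0(Q)$. They are therefore uniformly bounded, and a subsequence converges to a box $\hat{\mathcal Z}_0\supseteq u_0(\mathcal Z)$. Fullness and (5) give
$$\int_{\hat{\mathcal Z}}\operatorname{dist}(y,u(\mathcal Z))\,dy\le L^2\varepsilon\to0,$$
so $\hat{\mathcal Z}_0=u_0(\mathcal Z)$.

Lemma 4 now applies on the whole interior of this box. It shows that $u_0^{-1}(y)_C=\chi(y_{\hat C})$ for a Lipschitz map $\chi$, and hence $\chi\circ\varphi=\mathrm{id}$. Let $g=(E_Cw_C)\circ\chi$, extending both factors by projection onto their domains. This map is $L^6$-Lipschitz. By (6),
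$$|w_C-g\circ u_{\hat C}\circ w|\lesssim e+a\quad\text{on }Q.$$
Item 2, (F2), A3 and (5) give (b) with a fixed constant, again a contradiction. ∎

## C Proof of Proposition 1

(a) The probability that $A_k\subseteq A_l$ for some $k\neq l$ is at most $K^2(1-\theta(1-\theta))^{n_S}\to0$. The probability that all labelers share a spurious variable is at most $n_S\theta^K\to0$.

By Hall's theorem, it remains to show that every nonempty set $J$ of variables meets at least $|J|+1$ supports. If $J$ contains a bias-free variable, it meets all $K\ge n+1$ of them. Otherwise, failure with $|J|=t$ requires $K-t$ labelers to ignore all of $J$. The probability that this happens for some such $J$ is at most
$$\binom{n_S}{t}\binom Kt(1-\theta)^{t(K-t)}\le\big(K^2(1-\theta)^{K/2}\big)^{\min(t,K-t)}.$$
The sum over $1\le t\le n_S$ tends to zero.

(b) The Jacobian $J$ of $r$ at the center of $\mathcal Z$ is invertible. Choose $c\in C$, then $k$ with $(J^{-1})_{ck}\ne0$, and then $j\in A_k\setminus C$. For small $t\neq0$, the matrix $W=J+te_ke_j^\top$ is invertible and its rows are supported on the sets $A_l$.

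Take $\hat A_l=A_l$, $\hat r(y)=Wy$ on $\mathbb R^n$, and $\hat Z=W^{-1}r(Z)$. This model is admissible for large $L$ and fits exactly. At the center,
$$\partial\hat Z_c/\partial Z_j=-t\,(W^{-1})_{ck}\ne0 .\qquad∎$$

## D Proofs for Reward Modeling

### D.1 Proof of Theorem 2

For $F\in\mathcal F$ with rewards $R^F$, put $D_F=\min_{c\in\mathbb R^K}\|R^F-\bar R-c\|_2$. Since $T$ and $T'$ are independent, the expected squared error of the vector of $K$ logits is $2D_F^2$.

Let $\ell_F$ be the negative log-likelihood of $F$ on one labeled pair, minus that of $\bar R$. The logistic loss is Lipschitz and smooth, and it is strongly convex on bounded intervals. With constants depending only on $K$ and $L$, this gives
$$\mathbb E\ell_F\asymp D_F^2,\qquad\mathbb E\ell_F^2\lesssim D_F^2,\qquad|\ell_F|\lesssim1.$$

Write $\mathbb E_N$ for the empirical mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $F$ satisfies
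$$|\mathbb E_N\ell_F-\mathbb E\ell_F|\le\tfrac12\mathbb E\ell_F+O\!\left(\frac{\log(2|\mathcal F|/\delta)}N\right).$$
So the maximum likelihood model has $D_F^2\lesssim\alpha^2+\log(2|\mathcal F|/\delta)/N$. Subtracting the optimal $c$ from its heads preserves admissibility and leaves $\hat Z$ unchanged. Apply Theorem 1 with $p=2$ and $\varepsilon\le D_F+\zeta$. ∎

### D.2 Proof of Theorem 3

*Upper bound.* Consider all full $L$-admissible models with $\hat{\mathcal Z}=\mathcal Z$ whose encoder and heads have $C^\beta$ norm at most $L$. This class contains $\mathcal P$.

A $C^\beta$ ball on a $d$-dimensional cube has sup-norm metric entropy $O(t^{-d/\beta})$ at scale $t$ (Kolmogorov and Tikhomirov, 1959). The heads are Lipschitz functions of at most $n\le d$ variables, and there are finitely many choices of supports. So the class has a subset $\mathcal F$ with $\alpha\lesssim t$ and $\log|\mathcal F|\lesssim t^{-d/\beta}$. Take $t=N^{-\beta/(2\beta+d)}$ in Theorem 2 and integrate the tail bound.

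*Lower bound.* Fix $r=r^*$ and assume $1\in C$. Let $t=N^{-1/(2\beta+d)}$. Place $m\asymp t^{-d}$ disjoint cubes of side $t$, with lower corners $x_i$, inside $[1/3,2/3]^d$. Let $\phi\neq0$ be smooth and compactly supported in $(0,1)^d$. For $\omega\in\{0,1\}^m$, set
$$h^\omega(x)=\Big(x_1+ct^\beta\sum_i\omega_i\,\phi\big((x-x_i)/t\big),\ x_2,\dots,x_n\Big).$$

For small $c$, appending $x_{n+1},\dots,x_d$ makes this a diffeomorphism of $[0,1]^d$ that preserves each small cube and has Jacobian determinant in $[1/2,3/2]$. So all these processes belong to $\mathcal P$, and the event $\{Z\in\mathcal Z_\tau\}$ is the same for all of them.

The Varshamov–Gilbert bound gives at least $2^{m/8}$ words that differ pairwise in at least $m/8$ places. Take two of them, ordered so that $\omega_i=0$ and $\omega'_i=1$ for at least $m/16$ indices.

On each such cube, $Z^\omega_C=x_C$. The bump is not a function of $x_C$, so on that cube $Z^{\omega'}_1$ has squared $L^2$ distance $\gtrsim c^2t^{2\beta+d}$ from every function of $x_C$. Hence, for any representation $Y$ and any $\kappa$-Lipschitz $f$ and $g$,
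$$ct^\beta\lesssim\|Z^{\omega'}_C-g(f(Z^\omega_C))\|_{2,\tau}\le\|Z^{\omega'}_C-g(Y)\|_{2,\tau}+\kappa\|Y-f(Z^\omega_C)\|_{2,\tau}.$$
Thus $\operatorname{Bias}(Y)+\operatorname{Loss}(Y)$ lies below a small fixed multiple of $ct^\beta$ for at most one word.

The Kullback–Leibler divergence between any two of the data distributions is $\lesssim Nc^2t^{2\beta}\asymp c^2m$. For small $c$, Fano's inequality (Tsybakov, 2009) shows that every test for the word has worst-case error probability bounded away from zero. The minimax risk is therefore $\gtrsim t^\beta=N^{-\beta/(2\beta+d)}$. ∎

### D.3 Proof of Corollary 1

For any $f$, the reward $q(f(Z_C))$ has the same mean under $\pi_1$ and $\pi_2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\pi_i}\big|q(\hat Z_{\hat C})-q(f(Z_C))\big|\le\Lambda\Gamma\,\|\hat Z_{\hat C}-f(Z_C)\|_{2,\tau},\qquad i=1,2.$$
Add the two bounds and take the infimum over $f$. ∎
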